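# A Short Proof of Universality for Globally Controlled Qubit Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global control allows a fixed number of pulses to steer an arbitrarily long array of qubits. A theorem of Hu et al. states that an open Ising chain with uniform $X$ and $Z$ fields is universal exactly when some further control breaks its reflection symmetry. Their argument passes through the Lie algebra of all reflection-symmetric operators. Here we prove the theorem in full from three short lemmas, without analyzing that algebra. One commutator identity produces the transition $|0\cdots0\rangle\langle1\cdots1|$, and with it a Hamiltonian having an isolated energy level. Such a level turns the absence of symmetries into universality. Finally, the only symmetries of the chain are combinations of the identity and the reflection. The first two lemmas extend to every connected graph with positive Ising couplings: such a system is universal if and only if no nonscalar operator commutes with all of its controls.

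## I. Introduction

Many quantum simulators drive all of their qubits with the same fields. It has long been known that this restriction need not prevent quantum computation, through schemes based on alternating qubit species or on the boundaries of a uniform chain [2–5]. Hu et al. [1] gave a sharp criterion for the open Ising chain: an additional control, whatever its form, yields every unitary if and only if it fails to commute with the reflection of the chain.

Their proof, the only earlier one we know of, has six steps and fourteen lemmas and propositions. It extracts mirrored local terms by nested commutators, builds the reflection-symmetric operators from them, and then shows that the reflection-odd operators form an irreducible module. How much of this structure does the criterion require?

In this work we show that two elementary properties of the controls are enough:

$$
\boxed{\ \text{one isolated energy level}\ +\ \text{no symmetry}\ \Longrightarrow\ \text{universality}\ }
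$$

The isolated level comes from a single commutator identity. The symmetries are easy to find because, in looking for them, one may *multiply* control Hamiltonians. The symmetry-breaking term enters in one line. Apart from the usual Lie-algebraic criterion for universality, the proof needs only linear algebra.

## II. Universality under global controls

### A. Reflection symmetry as the only obstruction

Consider $N\ge2$ qubits with Hamiltonian $H(t)=\sum_\alpha u_\alpha(t)H_\alpha$. The system is *universal* if suitable pulses $u_\alpha(t)$ approximate every element of $\mathrm{SU}(2^N)$ arbitrarily well as a quantum channel. A *symmetry* is any operator that commutes with all the controls $H_\alpha$. On an open chain, the uniform controls are

$$
H_X=\sum_{j=1}^N X_j,\qquad H_Z=\sum_{j=1}^N Z_j,\qquad H_{PP}=\sum_{j=1}^{N-1}P_jP_{j+1},
\tag{1}
$$

for one fixed Pauli matrix $P\in\{X,Y,Z\}$. They commute with the reflection $R$, which exchanges qubits $j$ and $N+1-j$ for all $j$.

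**Theorem 1** (Universality of a qubit chain; Hu et al. [1]). *A chain with the controls (1), together with any further control Hamiltonians, is universal if and only if one of those further controls satisfies $RH_{\rm break}R^{-1}\neq H_{\rm break}$.*

The proof in Appendix B covers every $N\ge2$ and every Hermitian $H_{\rm break}$, local or not. The interaction may be tunable or always on.

### B. Extension to connected graphs

Hu et al. conjectured that on a general connected graph it suffices to break all graph automorphisms. Gargiulo, Menta, Giovannetti and Zeier [6] disproved this by exhibiting symmetries that are not permutations of the qubits. They observed that these must be broken as well. For a condition that is also sufficient, they appealed to the general criterion of Ref. [7], which involves symmetries at the level of superoperators. They also deduced from Ref. [8] that almost all graphs are universal.

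Our proof shows that, for these systems, ordinary symmetries already decide the question.

**Theorem 2** (Universality of a qubit graph). *Place $N\ge2$ qubits on a connected graph with edge set $E$ and couplings $J_{jk}>0$. Suppose the controls include $H_X$, $H_Z$ and*

$$
H_J=\sum_{\{j,k\}\in E}J_{jk}Z_jZ_k .
$$

*Then the system is universal if and only if every symmetry is a multiple of the identity.*

The proof is given in Appendix C.

## III. Discussion and Outlook

For general control systems, the absence of symmetries does not imply universality. The orthogonal and symplectic Lie algebras are standard counterexamples [7]. The isolated level excludes all such cases at once, so no classification of subalgebras is needed. Beyond connectedness, the geometry of the array matters only when the symmetries are computed.

Two questions remain. The first is to determine the symmetries of lattices used in experiments, which by Theorem 2 would settle their universality. The second is the cost of control: our argument, like that of Ref. [1], gives no useful bound on pulse duration.

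## IV. Methods

### Proof ideas for the main theorem

The first step commutes the collective raising operator with the Ising interaction. The resulting operator $L$ has a simple action: a commutator with $L$ extends a product of raising operators by one adjacent site. After $N-1$ commutators, only the rank-one operator $|0\cdots0\rangle\langle1\cdots1|$ remains. We use it to move one energy level far from all the others. The growth of many-spin coherences under nested commutators is familiar from multiple-quantum NMR [9].

The second step notes that transitions out of the isolated level have frequencies shared by no other transition, so they can be filtered out of any control. The states reached by these transitions, together with the isolated level, span an invariant subspace. Without symmetries, this must be the whole Hilbert space. Filtering by a polynomial in a commutator is a standard device [10], also used in Ref. [1]. The closest antecedent of this step is a lemma of Godsil and Severini [11], in which a Hamiltonian and the projector onto a cyclic vector generate all matrices. The strength of rank-one elements in irreducible Lie algebras is classical [12].

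The third step finds the symmetries by removing both end qubits and applying induction. The idea of working inward from the ends is taken from Ref. [1], where the statement of this step is implicit. The ends also play a special role in Refs. [4, 5], and separating them from the bulk is an instance of the splitting by vertex-degree parity in Ref. [8].

None of these earlier results is assumed. All three steps are proved below.

---

**Supplementary Material**

## Appendix A: Notation and Preliminaries

We write $\mathrm{ad}_A(B)=[A,B]$, $|\mathbf 0\rangle=|0\cdots0\rangle$ and $|\mathbf 1\rangle=|1\cdots1\rangle$. The raising operator $\sigma=|0\rangle\langle1|$ satisfies

$$
\sigma=\tfrac12X+\tfrac14[Z,X],\qquad [Z,\sigma]=2\sigma,\qquad \sigma^2=0 .
\tag{A1}
$$

For a set $C$ of sites, put $\sigma_C=\prod_{j\in C}\sigma_j$.

The *dynamical Lie algebra* (DLA) $\mathfrak g$ is the real Lie algebra generated by the operators $iH_\alpha$. We calculate in its complex span $\mathfrak g_{\mathbb C}=\mathfrak g\oplus i\mathfrak g$. This Lie algebra is closed under adjoints, and its anti-Hermitian part is $\mathfrak g$. Hence $\mathfrak g\supseteq\mathfrak{su}(2^N)$ as soon as $\mathfrak g_{\mathbb C}$ contains every traceless operator.

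We use one result from control theory.

**Lie algebra rank condition** [13, 14]. *If $\mathfrak g\supseteq\mathfrak{su}(2^N)$, then piecewise constant pulses realize every element of $\mathrm{SU}(2^N)$ up to a global phase. This also holds if one of the Hamiltonians is always on.*

Conversely, a universal system has only scalar symmetries. Indeed, a symmetry $T$ obeys $UTU^\dagger=T$ for every reachable $U$. By approximation this holds for all $U\in\mathrm{SU}(2^N)$, so $T$ is a scalar.

## Appendix B: Universality of the qubit chain

We prove Theorem 1 in the following form.

**Theorem 1** (restated). *For $N\ge2$ and any set of controls containing (1), the following are equivalent:*

*(a) some control $H_{\rm break}$ does not commute with $R$;*

*(b) $\mathfrak g\supseteq\mathfrak{su}(2^N)$;*

*(c) the system is universal.*

For traceless controls, (b) reads $\mathfrak g=\mathfrak{su}(2^N)$.

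### Step 1: The uniform controls generate an isolated level

**Lemma 1** (Isolated level). *If $\mathfrak g_{\mathbb C}$ contains $H_X$, $H_Z$ and $H_{ZZ}$, then it contains a Hermitian operator $D$ that has $3$ as a simple eigenvalue and all other eigenvalues in $[-1,1)$.*

*Proof.* Let $S_m$ be the sum of $\sigma_C$ over all intervals $C$ of $m$ consecutive sites. By (A1), $\mathfrak g_{\mathbb C}$ contains

$$
S_1=\tfrac12H_X+\tfrac14[H_Z,H_X],\qquad
L=\tfrac12[H_{ZZ},S_1]=\sum_{j=1}^{N-1}\left(Z_j\sigma_{j+1}+\sigma_jZ_{j+1}\right).
$$

For $j\ne k$ and any set $C$ of sites, (A1) also gives

$$
[Z_j\sigma_k,\sigma_C]=
\begin{cases}
2\,\sigma_{C\cup\{k\}}, & j\in C,\ k\notin C,\\
0, & \text{otherwise.}
\end{cases}
\tag{B1}
$$

(If $k\in C$, both products vanish. If $j,k\notin C$, the supports are disjoint.) An interval of $m+1$ sites extends exactly two intervals of $m$ sites, so

$$
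[L,S_m]=4S_{m+1}\qquad(1\le m<N).
$$

Thus $S_N=|\mathbf 0\rangle\langle\mathbf 1|$ lies in $\mathfrak g_{\mathbb C}$, and so does

$$
D=\frac{H_{ZZ}}{N-1}+2[S_N,S_N^\dagger]
=\frac{H_{ZZ}}{N-1}+2|\mathbf 0\rangle\langle\mathbf 0|-2|\mathbf 1\rangle\langle\mathbf 1| .
\tag{B2}
$$

This operator is diagonal, with eigenvalue $3$ on $|\mathbf 0\rangle$ and $-1$ on $|\mathbf 1\rangle$. Every other basis state has two unequal neighboring bits, so its eigenvalue lies in $[-1,1)$. $\square$

### Step 2: An isolated level and no symmetry give everything

**Lemma 2** (Generation). *Suppose that $\mathfrak g_{\mathbb C}$ contains an operator $D$ as in Lemma 1 and that every symmetry is a scalar. Then $\mathfrak g_{\mathbb C}$ contains every traceless operator.*

*Proof.* Take an orthonormal eigenbasis $D|a\rangle=\lambda_a|a\rangle$, with $\lambda_e=3$, and let $Q=I-|e\rangle\langle e|$. The matrix unit $|a\rangle\langle b|$ is an eigenvector of $\mathrm{ad}_D$ with eigenvalue $\lambda_a-\lambda_b$. This eigenvalue is below $-2$ exactly when $b=e$ and $a\neq e$. Choose a polynomial $p$ equal to $1$ on the eigenvalues of $\mathrm{ad}_D$ below $-2$, and to $0$ on the others. Then

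$$
QA|e\rangle\langle e|=p(\mathrm{ad}_D)(A)\in\mathfrak g_{\mathbb C}
\qquad\text{for all }A\in\mathfrak g_{\mathbb C}.
$$

In other words, $QA|e\rangle$ always belongs to the subspace

$$
M=\big\{\,|x\rangle\perp|e\rangle\ :\ |x\rangle\langle e|\in\mathfrak g_{\mathbb C}\,\big\}.
$$

Given $|x\rangle\in M$, apply this with $[A,|x\rangle\langle e|]$ in place of $A$. We get $QA|x\rangle-\langle e|A|e\rangle\,|x\rangle\in M$, and therefore $QA|x\rangle\in M$. So $\mathbb C|e\rangle\oplus M$ is invariant under $\mathfrak g_{\mathbb C}$.

Since the controls are Hermitian, the orthogonal projector onto this subspace is a symmetry. It is nonzero, so it equals $I$. Hence, for all $|x\rangle,|y\rangle\perp|e\rangle$, the algebra $\mathfrak g_{\mathbb C}$ contains

$$
|x\rangle\langle e|,\qquad |e\rangle\langle y|,\qquad
\big[\,|x\rangle\langle e|,\,|e\rangle\langle y|\,\big]=|x\rangle\langle y|-\langle y|x\rangle\,|e\rangle\langle e| .
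$$

These span the traceless operators. $\square$

### Step 3: The symmetries of the uniform controls

**Lemma 3** (Symmetries of the chain). *For $N\ge1$, every operator $T$ that commutes with $H_X$, $H_Z$ and $H_{ZZ}$ is a linear combination of $I$ and $R$.*

*Proof.* For $N\le2$ the two fields suffice. On one qubit, only scalars commute with $X$ and $Z$. On two qubits, $T$ commutes with the total spin. By Schur's lemma it is a scalar on the triplet and a scalar on the singlet, so it is a combination of $I$ and the swap.

Let $N\ge3$, and assume the lemma for $N-2$. The operators commuting with $T$ are closed under linear combinations, products and exponentials. They therefore include, in turn,

$$
\begin{aligned}
\Pi_Z:=Z_1Z_N&=(-i)^{N-1}e^{i\pi H_{ZZ}/2},\\
X_1+X_N&=\tfrac12\left(H_X-\Pi_ZH_X\Pi_Z\right),\\
\Pi_X:=X_1X_N&=\tfrac12(X_1+X_N)^2-I,\\
Z_1+Z_N&=\tfrac12\left(H_Z-\Pi_XH_Z\Pi_X\right),\\
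K:=Z_1Z_2+Z_{N-1}Z_N&=\tfrac12\left(H_{ZZ}-\Pi_XH_{ZZ}\Pi_X\right).
\end{aligned}
$$

Subtracting these end terms shows that $T$ also commutes with the three uniform controls of the inner chain $2,\dots,N-1$.

Let $F$ swap the two end qubits and let $R'$ reflect the inner chain, so that $R=FR'$. Expand $T$ in a basis of operators on the inner chain. The two-qubit case applies to each coefficient and gives $T=I\otimes T'+F\otimes T''$. As $I$ and $F$ are linearly independent, $T'$ and $T''$ each commute with the inner controls. By induction,

$$
T=aI+bR+cF+dR' .
$$

If $N=3$, then $F=R$ and $R'=I$, and we are done. If $N\ge4$, note that $cF+dR'$ commutes with $K$, because $T$ and $R$ do. The state $|s\rangle=|110\cdots0\rangle$ has $K=2$, whereas $F|s\rangle$ and $R'|s\rangle$ are distinct basis states with $K=-2$. This forces $c=d=0$. $\square$

### Conclusion

*Proof of Theorem 1.* The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) follow from Appendix A, since $R$ is not a scalar.

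For (a)$\Rightarrow$(b) we may assume $P=Z$. Indeed, choose a single-qubit unitary $W$ with $WPW^\dagger=Z$. Conjugation by $W^{\otimes N}$ fixes $R$ and preserves the algebra of uniform fields generated by $iH_X$ and $iH_Z$.

By Lemma 3, every symmetry has the form $aI+bR$. It commutes with $H_{\rm break}$, so $b=0$. Lemmas 1 and 2 now give (b). $\square$

**Remark 1** (Other interactions). Ref. [1] also treats interactions $H_c=\sum_j\sum_{P,P'}c_{PP'}P_jP'_{j+1}$, with $c$ a real symmetric $3\times3$ matrix. Its hypotheses imply that $c$ is neither scalar nor traceless, and Theorem 1 holds for every such $c$. The DLA is invariant under uniform rotations, so it contains $iH_{OcO^{T}}$ for all $O\in\mathrm{SO}(3)$. The scalar matrices and the traceless symmetric matrices are inequivalent irreducible representations of $\mathrm{SO}(3)$, and $c$ has a nonzero component in each. Its orbit therefore spans all symmetric matrices, and $iH_{ZZ}\in\mathfrak g$.

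**Remark 2** (The symmetric subalgebra). Step 1 of Ref. [1] asserts that the uniform controls generate all of $\mathfrak l=\{A\in\mathfrak{su}(2^N):[A,R]=0\}$. For odd $N\ge3$ this needs a correction. For a Pauli string,

$$
\operatorname{tr}\big(R\,P_1\otimes\cdots\otimes P_N\big)=\operatorname{tr}\big(P_{(N+1)/2}\big)\prod_{j<(N+1)/2}\operatorname{tr}\big(P_jP_{N+1-j}\big),
$$

which vanishes for every term of $H_X$, $H_Z$ and $H_{ZZ}$. Moreover, $\operatorname{tr}(R[A,B])=0$ whenever $A$ commutes with $R$. So the functional $\operatorname{tr}(R\,\cdot\,)$ vanishes on the DLA of the uniform controls. Yet it equals $i(2^N-2)$ on the relative-phase generator $i\big(R-2^{-N}\operatorname{tr}(R)\,I\big)\in\mathfrak l$. The proof above makes no use of $\mathfrak l$, so Theorem 1 is unaffected.

## Appendix C: Universality on connected graphs

*Proof of Theorem 2.* Necessity was shown in Appendix A. For sufficiency, Lemma 2 reduces the problem to constructing $D$. As in Step 1, $\mathfrak g_{\mathbb C}$ contains $S_1=\sum_j\sigma_j$ and

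$$
L=\tfrac12[H_J,S_1]=\sum_{\{j,k\}\in E}J_{jk}\left(Z_j\sigma_k+\sigma_jZ_k\right).
$$

The graph is connected, so every nonempty proper set of sites has an edge leaving it. By (B1) and induction on $m\le N$, the operator $\mathrm{ad}_L^{\,m-1}(S_1)$ is therefore a combination of the $\sigma_C$ with $|C|=m$, with nonnegative coefficients that are not all zero. Taking $m=N$ gives $|\mathbf 0\rangle\langle\mathbf 1|\in\mathfrak g_{\mathbb C}$. Hence $\mathfrak g_{\mathbb C}$ contains

$$
D=\frac{H_J}{\sum_{\{j,k\}\in E}J_{jk}}+2|\mathbf 0\rangle\langle\mathbf 0|-2|\mathbf 1\rangle\langle\mathbf 1| .
$$

Its eigenvalues on $|\mathbf 0\rangle$ and $|\mathbf 1\rangle$ are $3$ and $-1$. By connectedness, every other basis state has unequal bits on some edge, so its eigenvalue lies in $[-1,1)$. Lemma 2 and the rank condition complete the proof. $\square$
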